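# Hilbertian Rigidity of Strongly Regular Variational Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational systems $0\in f(x,y)+\partial\varphi(g(x,y))$ in arbitrary real Banach spaces, where $\varphi$ is proper, lower semicontinuous and convex, and $(g,f)$ is strictly differentiable with a surjective derivative. Suppose that the solution map has a single-valued Lipschitzian localization. We prove that any two mutually norming closed subspaces contained in the linear spans of the primal and dual faces at the reference solution are isomorphic to Hilbert spaces. No monotonicity or symmetry of $f$, reflexivity, or compactness is assumed. In particular, a Banach space ordered by a closed, normal and generating cone carries a complementarity problem that is strongly regular at the apex, with zero multiplier, if and only if it is isomorphic to a Hilbert space. For variational inequalities, the Lipschitz-like property suffices in this characterization when $\nabla_yf$ is monotone or symmetric. "Generating" cannot be relaxed to "having a dense span", nor "normal" to "pointed".

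*Keywords:* Variational systems, Lipschitzian stability, strong regularity, strict complementarity, Rademacher type, characterizations of Hilbert spaces

*2020 Mathematics Subject Classification:* 49J53, 90C31, 90C33, 46C15

## 1. Introduction

The subject of this paper is the *solution map*

$$S(x):=\big\{y\in Y\ \big|\ 0\in f(x,y)+\partial\varphi(g(x,y))\big\}\tag{1}$$

of a parametric variational system. Here $X,Y,W$ are real Banach spaces, $f\colon X\times Y\to W^*$ is the *base*, $g\colon X\times Y\to W$, and $\varphi$ is a convex *potential* on $W$. For $W=Y$ and $g(x,y)=y$ we get the *variational inequalities*

$$S(x)=\big\{y\in Y\ \big|\ 0\in f(x,y)+\partial\varphi(y)\big\}.\tag{2}$$

If $\varphi$ is the indicator function of a convex cone, then (2) is a complementarity problem and (1) is an implicit one.

Mordukhovich [15] gave coderivative conditions for Lipschitzian stability of such systems in Asplund spaces. Generalized differentiation is most needed at *degenerate* solutions, where strict complementarity fails; see [15, Remark 4.3]. Stable solutions with infinite-dimensional degeneracy are plentiful in Hilbert spaces, because Minty's parametrization [14] makes the graph of $\partial\varphi$ a Lipschitzian manifold [19]. Our goal is to find out whether they exist in any other space.

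Put $\bar w:=g(\bar x,\bar y)$ and $\bar v:=-f(\bar x,\bar y)$ for a reference point $(\bar x,\bar y)\in\operatorname{gph}S$, and consider the translated *primal and dual faces*

$$F:=(\partial\varphi)^{-1}(\bar v)-\bar w\subset W,\qquad D:=\partial\varphi(\bar w)-\bar v\subset W^*.\tag{3}$$

Degeneracy is measured by the duality pairing between their spans. For the nonnegative orthant of $\mathbb R^n$, the rank of this pairing is the number of indices with $\bar w_i=\bar v_i=0$.

Our main result is Theorem 4.1. Assume that $(g,f)$ is strictly differentiable with a surjective derivative and that $S$ has a single-valued Lipschitzian localization. Then *any closed subspaces $U\subset\operatorname{span}F$ and $V\subset\operatorname{span}D$ that norm each other are isomorphic to Hilbert spaces.*

Consequently, the conclusion of Minty's theorem for the normal cone mapping of a *single* normal and generating cone, around the *single* point $(0,0)$, already characterizes Hilbert spaces up to isomorphism. We also obtain versions for Aubin's Lipschitz-like property [3] under structural assumptions on the base, and for Lipschitz continuous bases over a convex body. These results restrict stability itself, so they apply to every sufficient condition for it.

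The closest earlier results known to us obtain Hilbertian structure from positivity or smoothness. Harder [9] proved that a reflexive space carrying a Legendre form is isomorphic to a Hilbert space. Fabian, Whitfield and Zizler [8] reached this conclusion when a space and its dual have norms with locally Lipschitzian derivatives. Neither hypothesis is available here. For every reflexive $E$, the operator $(e,e^*)\mapsto(e^*,-e)$ is a monotone isomorphism of $E\times E^*$ onto its dual, so stable *equations* do not force Hilbertian structure. Neither do stable complementarity problems over pointed cones with nonempty interior (Theorem 4.6).

On the variational side, the Lipschitz-like property is equivalent to Robinson's strong regularity [17] in finite dimensions for canonically perturbed variational inequalities over polyhedral sets (Dontchev and Rockafellar [6]) and over $C^2$-cone reducible sets (Ma and Sun [13]). Coderivative criteria for finitely many linear constraints in reflexive spaces, where the degeneracy is finite-dimensional, are due to Henrion, Mordukhovich and Nam [10].

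Our proof compares the solutions at opposite parameter values. The Brøndsted–Rockafellar theorem bounds their second difference by the amount by which the monotonicity inequality between them is strict. Averaging this amount over random signs gives a type 2 inequality, and Kwapień's theorem [12] completes the argument.

Section 2 collects definitions and quoted results. Section 3 proves the type 2 inequality for second differences. Section 4 contains the rigidity theorems and the examples showing their sharpness.

All spaces are real, $\mathbb B$ denotes the closed unit ball, and $\operatorname{span}$ is the algebraic linear span. Products carry the maximum norm unless stated otherwise. A space is *Hilbertian* if it is isomorphic to a Hilbert space. We write $\delta(\cdot;K)$ and $N(\cdot;K)$ for the indicator function and the normal cone mapping of a convex set $K$. The symbol $\mathbb E$ denotes the average over independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$.

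## 2. Lipschitzian Properties and Geometry of Banach Spaces

A mapping $S\colon X\rightrightarrows Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ with modulus $\ell$ if there are neighborhoods $O$ of $\bar x$ and $O'$ of $\bar y$ with

$$S(x)\cap O'\subset S(x')+\ell\|x-x'\|\mathbb B\quad\text{for all }x,x'\in O.$$

The infimum of these moduli is the *exact bound* $\operatorname{lip}S(\bar x,\bar y)$. We call a system *strongly regular* at $(\bar x,\bar y)$ if $O,O'$ can be chosen so that $S(x)\cap O'=\{s(x)\}$ on $O$ with a Lipschitz continuous mapping $s$.

Following [19], a multifunction is *graphically Lipschitzian* around a point of its graph if, near this point, its graph is the image under a local $C^1$ diffeomorphism of the graph of a Lipschitz continuous mapping between Banach spaces.

For system (1) we put

$$Z:=W\times W^*,\qquad G:=\operatorname{gph}\partial\varphi\subset Z,\qquad\Phi:=(g,-f),\qquad\bar z:=\Phi(\bar x,\bar y)=(\bar w,\bar v),$$

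so that $\operatorname{gph}S=\Phi^{-1}(G)$. Our standing hypothesis is the following.

**(H)** *The function $\varphi$ is proper, lower semicontinuous and convex, $\bar z\in G$, and $\Phi$ is strictly differentiable at $(\bar x,\bar y)$ with a surjective derivative.*

For (2), surjectivity of $\nabla\Phi$ means surjectivity of $\nabla_xf$, as in [15, Theorem 4.1(i)]. All derivatives are taken at the reference point.

We use three classical results.

- *Lyusternik–Graves theorem* [7]. Under (H) there is $\mu>0$ such that for $a$ near $(\bar x,\bar y)$ and $z$ near $\bar z$ one can find $a'$ with
$$\Phi(a')=z,\qquad\|a'-a\|\le\mu\|\Phi(a)-z\|.\tag{4}$$
Enlarging $\mu$, we may also assume that each $\zeta\in Z$ has a preimage under $\nabla\Phi$ of norm at most $\mu\|\zeta\|$.
- *Robinson–Ursescu theorem* [7]. If a multifunction between Banach spaces has a closed convex graph and an absorbing range, then its range is a neighborhood of zero.
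- *Brøndsted–Rockafellar theorem* [16]. If $\varphi(w)+\varphi^*(v)-\langle v,w\rangle\le\delta^2$ with $\delta\ge0$, then some $\hat z\in G$ satisfies $\|\hat z-(w,v)\|\le\delta$.

A Banach space $E$ has *type* 2 if there is $T$ such that

$$\mathbb E\Big\|\sum_i\varepsilon_ie_i\Big\|^2\le T^2\sum_i\|e_i\|^2$$

for all finite families $(e_i)$ in $E$. The least such $T$ is denoted by $T_2(E)$. The reverse inequality defines *cotype* 2 and its constant $C_2(E)$. One has $C_2(E)\le T_2(E^*)$ and $C_2(E^*)\le T_2(E)$; see [1]. We write $d(E)$ for the Banach–Mazur distance from $E$ to a Hilbert space.

**Theorem 2.1 (Kwapień [12]; see also [1]).** *A Banach space $E$ of type 2 and cotype 2 is Hilbertian, and $d(E)\le T_2(E)C_2(E)$.*

A closed convex cone $K\subset W$ is *generating* if $K-K=W$. It is *normal* with constant $\gamma$ if

$$\|w\|\le\gamma\|w+w'\|\quad\text{for all }w,w'\in K.$$

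Its polar is $K^\circ:=\{v\in W^*\mid\langle v,w\rangle\le0\text{ for all }w\in K\}$. By classical duality theorems [2], $K$ is normal if and only if $K^\circ$ is generating, and $K$ is generating if and only if $K^\circ$ is normal. Positive cones of Banach lattices have both properties. So does the *Lorentz cone* $\{(t,e)\mid\|e\|\le t\}\subset\mathbb R\times E$ over any Banach space $E$.

## 3. Estimating Second Differences of Solution Maps

For $z=(w,v)$ and $z'=(w',v')$ in $Z$ define

$$c(z):=\langle v,w\rangle,\qquad[z,z']:=\langle v,w'\rangle+\langle v',w\rangle.$$

Thus $|c(z)|\le\|z\|^2$ and $c(z\pm z')=c(z)+c(z')\pm[z,z']$. Monotonicity of $\partial\varphi$ says that $c(z-z')\ge0$ for $z,z'\in G$.

The first lemma combines the Brøndsted–Rockafellar theorem with the well-known transportation formula for approximate subgradients; cf. [4].

**Lemma 3.1 (chords of subdifferential graphs).** *For $z,z'\in G$ and $\theta\in[0,1]$ there is $\hat z\in G$ with*

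$$\|\hat z-(1-\theta)z-\theta z'\|^2\le\theta(1-\theta)\,c(z-z').$$

*Proof.* The function $(w,v)\mapsto\varphi(w)+\varphi^*(v)$ is convex and equals $c$ on $G$. Its value at $m:=(1-\theta)z+\theta z'$ is therefore at most

$$(1-\theta)c(z)+\theta c(z')=c(m)+\theta(1-\theta)c(z-z').$$

Now apply the Brøndsted–Rockafellar theorem. □

The second lemma is an instance of the standard martingale method for Lipschitz functions of independent variables.

**Lemma 3.2 (averaging over signs).** *Let $z(\cdot)$ be Lipschitz continuous with modulus $\Lambda$ from a ball centered at $\bar x\in X$ into $Z$. Let $\xi=\sum_{i=1}^n\varepsilon_ix_i$, where $\sum_i\|x_i\|$ is less than the radius of the ball. Then*

$$\mathbb E\,c\big(z(\bar x+\xi)-z(\bar x-\xi)\big)\le4\Lambda^2\sum_i\|x_i\|^2.$$

*Proof.* The function $\Delta:=z(\bar x+\xi)-z(\bar x-\xi)$ of the signs is odd, so $\mathbb E\Delta=0$. Reversing $\varepsilon_i$ changes $\Delta$ by at most $4\Lambda\|x_i\|$. Hence $\Delta=\sum_i\Delta_i$, where

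$$\Delta_i:=\mathbb E(\Delta\mid\varepsilon_1,\dots,\varepsilon_i)-\mathbb E(\Delta\mid\varepsilon_1,\dots,\varepsilon_{i-1}),\qquad\|\Delta_i\|\le2\Lambda\|x_i\|.$$

For $i<j$, averaging over $\varepsilon_j$ gives $\mathbb E[\Delta_i,\Delta_j]=0$. Thus $\mathbb Ec(\Delta)=\sum_i\mathbb Ec(\Delta_i)\le\sum_i\mathbb E\|\Delta_i\|^2$. □

Next we express strong regularity as a property of $G$, using the seminorm

$$|z|:=\operatorname{dist}\big(z;\nabla_y\Phi(Y)\big)\le\|z\|,\qquad z\in Z.$$

**Lemma 3.3 (transversality of chords).** *Let (H) hold, and let system (1) be strongly regular at $(\bar x,\bar y)$. Then there is $\lambda>0$ such that*

$$\|z-z'\|\le\lambda|z-z'|\quad\text{for all }z,z'\in G\text{ near }\bar z.\tag{5}$$

*Proof.* Let $s$ be the localization of $S$ and $\ell$ its modulus. Take $z,z'\in G$ near $\bar z$ and a small $\eta\in Y$, and put $r:=z-z'-\nabla_y\Phi\,\eta$. By (4) there is $(x',y')$ near $(\bar x,\bar y)$ with $\Phi(x',y')=z'$. Strict differentiability gives

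$$\|\Phi(x',y'+\eta)-z\|\le\omega:=\|r\|+\frac{\|\eta\|}{2\mu(1+\ell)}.$$

By (4) again, there is $(x,y)$ within distance $\mu\omega$ of $(x',y'+\eta)$ with $\Phi(x,y)=z$. Both $(x,y)$ and $(x',y')$ lie in $\operatorname{gph}S$ near the reference point, so $y=s(x)$ and $y'=s(x')$. Therefore $\|\eta\|\le\|y-y'\|+\mu\omega\le(1+\ell)\mu\omega$, which yields

$$\|\eta\|\le2\mu(1+\ell)\|r\|.\tag{6}$$

It follows that $\|z-z'\|\le\lambda\|r\|$ with $\lambda:=1+2\mu(1+\ell)\|\nabla_y\Phi\|$.

It remains to see that small vectors $\eta$ suffice to compute $|z-z'|$. Only those with $\|\nabla_y\Phi\,\eta\|\le2\|z-z'\|$ matter. They are small, because (6) with $z=z'=\bar z$ shows that $\nabla_y\Phi$ is bounded below. □

For a strongly regular system, the mapping $z(x):=\Phi(x,s(x))$ is Lipschitz continuous near $\bar x$ and takes values in $G$. Given $\xi\in X$ and a small $t>0$, set

$$z_t^\pm:=z(\bar x\pm t\xi),\qquad\Gamma_t(\xi):=c(z_t^+-z_t^-),\qquad\sigma_t(\xi):=\|z_t^++z_t^--2\bar z\|.$$

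Differentiability of $\Phi$ and Lipschitz continuity of $s$ give

$$\big|z_t^\pm-\bar z\mp t\nabla_x\Phi\,\xi\big|=o(t).\tag{7}$$

The next theorem shows that the second differences $\sigma_t$ obey a type 2 inequality, whatever the spaces are.

**Theorem 3.4 (type 2 inequality for second differences).** *Let (H) hold, and let system (1) be strongly regular at $(\bar x,\bar y)$. Then there is $C$ such that for all $n$ and all $x_1,\dots,x_n\in X$,*

$$\limsup_{t\downarrow0}\frac1{t^2}\,\mathbb E\big(\Gamma_t(\xi)+\sigma_t(\xi)^2\big)\le C\sum_i\|x_i\|^2,\quad\text{where }\xi=\sum_i\varepsilon_ix_i.\tag{8}$$

*Proof.* The term $\Gamma_t$ is handled by Lemma 3.2. To treat $\sigma_t$, fix $\xi$ and put $m:=(z_t^++z_t^-)/2$. By (7) we have $|m-\bar z|=o(t)$. Lemma 3.1 provides $\hat z\in G$ with

$$\|\hat z-m\|\le\delta:=\tfrac12\sqrt{\Gamma_t(\xi)}=O(t).$$

Then (5) gives $\|\hat z-\bar z\|\le\lambda|\hat z-\bar z|\le\lambda\delta+o(t)$. Hence

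$$\sigma_t(\xi)=2\|m-\bar z\|\le(1+\lambda)\sqrt{\Gamma_t(\xi)}+o(t).$$

Square this inequality, average over the finitely many signs, and use Lemma 3.2 once more. □

**Corollary 3.5 (potentials with quadratic behavior).** *Let system (2) satisfy (H) and be strongly regular at $(\bar x,\bar y)$. Suppose that $c(z-\bar z)\ge\alpha\|z-\bar z\|^2$ for some $\alpha>0$ and all $z\in G$ near $\bar z$, as is the case for $\varphi=\frac12\|\cdot\|^2$ and $\bar z=0$. Then $Y^*$ has type 2.*

*Proof.* We have

$$2\alpha\|z_t^+-\bar z\|^2\le2c(z_t^+-\bar z)+2c(z_t^--\bar z)\le\Gamma_t(\xi)+\sigma_t(\xi)^2.$$

Moreover, $t\|\nabla_xf\,\xi\|\le(1+\|\nabla_yf\|)\|z_t^+-\bar z\|+o(t)$. The claim follows from (8) and the surjectivity of $\nabla_xf$. □

One cannot conclude here that $Y$ is Hilbertian. For $Y=L^r$ with $1<r<2$, $\varphi=\frac12\|\cdot\|^2$ and $f(x,y)=-x$, the solution map is the duality mapping of $Y^*$, which is Lipschitz continuous. Degeneracy has a stronger effect, as we show next.

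## 4. Hilbertian Structure of Stable Variational Systems

Let $F$ and $D$ be the faces (3). Closed linear subspaces $U\subset W$ and $V\subset W^*$ form a *degenerate pair* at $\bar z$ if

$$U\subset\operatorname{span}F,\qquad V\subset\operatorname{span}D,$$

and they *norm each other*, meaning that for some $\nu>0$,

$$\sup_{v\in V\cap\mathbb B}\langle v,u\rangle\ge\nu\|u\|\quad(u\in U),\qquad\sup_{u\in U\cap\mathbb B}\langle v,u\rangle\ge\nu\|v\|\quad(v\in V).\tag{9}$$

This notion depends only on $\varphi$ and $\bar z$.

**Theorem 4.1 (Hilbertian rigidity).** *Let (H) hold, and let system (1) be strongly regular at $(\bar x,\bar y)$. Then both spaces of every degenerate pair at $\bar z$ are Hilbertian.*

*Proof.* Replacing $\Phi$ by $\Phi-\bar z$ and $\varphi$ by $\varphi(\bar w+\cdot)-\langle\bar v,\cdot\rangle$, we may assume that $\bar z=0$. The sets $F\times\{0\}$ and $\{0\}\times D$ are then closed convex subsets of $G$ containing the origin. Let $P_1$ and $P_2$ be their intersections with $\mathbb B$, and put $Z_1:=U\times\{0\}$ and $Z_2:=\{0\}\times V$.

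For $j=1,2$, consider the multifunction $a\mapsto(a-P_j)\cap Z_j$ on $P_j$. Its graph is closed and convex. Its range is absorbing in $Z_j$, since $Z_j\subset\operatorname{span}P_j=\bigcup_{k\ge1}k(P_j-P_j)$. The Robinson–Ursescu theorem gives $\rho>0$ with

$$Z_j\cap\rho\mathbb B\subset P_j-P_j,\qquad j=1,2.\tag{10}$$

Fix $j$ and $\zeta\in Z_j$, and take any $(\xi,\eta)$ with $\nabla\Phi(\xi,\eta)=\zeta$. We claim that

$$\|\zeta\|\le C_0\liminf_{t\downarrow0}\frac{\sigma_t(\xi)}t,\qquad C_0:=\frac1\rho\Big(\frac{(1+\lambda)^2}{\nu^2}+\frac4\nu\Big).\tag{11}$$

Write $\sigma_t=\sigma_t(\xi)$. Note that $z_t^\pm=O(t)$ and that $|z_t^+-t\zeta|=o(t)$ by (7).

We first estimate the action of $z_t^+$ on the faces. Let $a\in P_1\cup P_2$. Since $a\in G$ and $c(a)=0$, monotonicity gives $[z_t^\pm,a]\le c(z_t^\pm)=O(t^2)$. Since one component of $a$ vanishes, we also have

$$-[z_t^+,a]=[z_t^-,a]-[z_t^++z_t^-,a]\le O(t^2)+\sigma_t.$$

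Consequently,

$$\big|[z_t^+,a]\big|\le\sigma_t+O(t^2)\quad\text{uniformly in }a\in P_1\cup P_2.\tag{12}$$

Next we compare $z_t^+$ with $t\zeta$ in norm. By (10) we can write $t\zeta=\theta(a-b)$ with $a,b\in P_j$ and $\theta:=t\|\zeta\|/\rho$, where $\theta\le1$ for small $t$. Inequality (12) gives $c(z_t^+-b)\le\sigma_t+O(t^2)$. By Lemma 3.1 there is $\hat z\in G$ with

$$\|\hat z-(1-\theta)z_t^+-\theta b\|\le\sqrt{\theta\sigma_t}+o(t).$$

As $\theta z_t^+=O(t^2)$, it follows that

$$\|(\hat z-\theta a)-(z_t^+-t\zeta)\|\le\sqrt{\theta\sigma_t}+o(t).$$

In particular $|\hat z-\theta a|\le\sqrt{\theta\sigma_t}+o(t)$. Both $\hat z$ and $\theta a$ belong to $G$ and tend to zero, so (5) applies to them. We obtain

$$\|z_t^+-t\zeta\|\le(1+\lambda)\sqrt{\theta\sigma_t}+o(t).\tag{13}$$

Now let $\zeta'\in Z_{3-j}\cap\mathbb B$. By (10) and (12) we have $|[z_t^+,\zeta']|\le2\sigma_t/\rho+O(t^2)$. Combine this with (13), take the supremum of $[\zeta,\zeta']$ over $\zeta'$, and use (9). With $\beta_t:=\sigma_t/(\rho t)$ this gives

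$$\nu\|\zeta\|\le(1+\lambda)\sqrt{\|\zeta\|\beta_t}+2\beta_t+o(1)\le\frac\nu2\|\zeta\|+\Big(\frac{(1+\lambda)^2}{2\nu}+2\Big)\beta_t+o(1),$$

which proves (11).

Finally, let $\zeta_1,\dots,\zeta_n\in Z_j$. Choose $(x_i,y_i)$ with $\nabla\Phi(x_i,y_i)=\zeta_i$ and $\|x_i\|\le\mu\|\zeta_i\|$. For each choice of signs, apply (11) to $\zeta=\sum_i\varepsilon_i\zeta_i$ and $\xi=\sum_i\varepsilon_ix_i$. Averaging and using Theorem 3.4, we get

$$\mathbb E\Big\|\sum_i\varepsilon_i\zeta_i\Big\|^2\le C_0^2C\mu^2\sum_i\|\zeta_i\|^2.$$

Thus $U$ and $V$ have type 2, and so $U^*$ and $V^*$ have cotype 2. By (9), $U$ embeds isomorphically into $V^*$ and $V$ into $U^*$. Theorem 2.1 completes the proof. □

For a closed convex cone $K\subset W$ and a bounded linear operator $A\colon W\to W^*$, consider the *linear complementarity problem*

$$S_A(p):=\big\{w\in W\ \big|\ p\in Aw+N(w;K)\big\},\qquad p\in W^*.\tag{14}$$

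Here $G=\{(w,v)\in K\times K^\circ\mid\langle v,w\rangle=0\}$.

**Corollary 4.2 (complementarity problems characterize Hilbert spaces).** *Let $K$ be a closed, convex, normal and generating cone in a Banach space $W\ne\{0\}$. The following are equivalent:*

(a) *$W$ is Hilbertian.*

(b) *Problem (14) is strongly regular at $(0,0)$ for some $A$.*

(c) *The mapping $N(\cdot;K)$ is graphically Lipschitzian around $(0,0)$.*

(d) *Some system (1) satisfying (H) with $\varphi=\delta(\cdot;K)$ and $\bar z=0$ is strongly regular at $(\bar x,\bar y)$.*

*Moreover, if $\gamma$ is a normality constant of both $K$ and $K^\circ$, then every $A$ as in (b) satisfies the exact bound estimate*

$$\|A\|\operatorname{lip}S_A(0,0)\ge\Big(\frac{d(W)}{1600\,\gamma^2}\Big)^{1/5}.\tag{15}$$

*Proof.* For (a)⇒(b), take the Riesz isomorphism $A$ of an equivalent inner product. Then $S_A(p)$ is the metric projection of $A^{-1}p$ onto $K$. For (b)⇒(c), use the isomorphism $(p,w)\mapsto(w,p-Aw)$. For (c)⇒(d), take the local diffeomorphism as $\Phi$. Under (d) we have $F=K$ and $D=K^\circ$, so $(W,W^*)$ is a degenerate pair and Theorem 4.1 gives (a).

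To prove (15), rescale so that $\|A\|=1$, and put $\chi:=\operatorname{lip}S_A(0,0)$. By positive homogeneity, $S_A$ is single-valued and Lipschitz continuous with modulus $\chi$ on all of $W^*$. Since $S_A(Aw)=w$ on $K$ and $K$ is generating, $\|w\|\le\chi\|Aw\|$ on $W$. Hence $\chi\ge1$ and $T_2(W)\le\chi T_2(W^*)$.

The mapping $z(p):=(S_A(p),p-AS_A(p))$ has modulus $2\chi$. It inverts the restriction to $G$ of the operator $T(w,v):=Aw+v$, and $\|T\|\le2$. Put

$$m:=\tfrac12\big(z(p)+z(-p)\big),\qquad\Gamma:=c\big(z(p)-z(-p)\big).$$

Take $\hat z\in G$ within $\sqrt\Gamma/2$ of $m$. Since $Tm=0$, we get $\|\hat z\|\le2\chi\|T\hat z\|\le2\chi\sqrt\Gamma$, so $\|2m\|\le5\chi\sqrt\Gamma$. By normality,

$$\|p\|\le2\|z(p)\|\le10\gamma\chi\sqrt\Gamma.$$

Lemma 3.2 now yields $T_2(W^*)\le40\gamma\chi^2$. Therefore $d(W)\le T_2(W)T_2(W^*)\le1600\gamma^2\chi^5$. □

Theorem 4.1 applies equally to solutions that are only partly degenerate.

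**Corollary 4.3 (biactive sets).** *Let (H) hold with $\varphi=\delta(\cdot;K)$, and let system (1) be strongly regular at $(\bar x,\bar y)$.*

(i) *Let $K$ be the positive cone of a Banach lattice $W$. Then every projection band that is disjoint from $\bar w$ and annihilated by $\bar v$ is Hilbertian. In particular, if $W=L^r$ over a $\sigma$-finite measure with $1\le r<\infty$ and $r\ne2$, then $\{\bar w=0\}\cap\{\bar v=0\}$ is, up to a null set, a finite union of atoms.*

(ii) *Let $K$ be the positive semidefinite cone in the self-adjoint part of the Schatten class $\mathcal S_r$ with $1<r<\infty$ and $r\ne2$. Then $\ker\bar w\cap\ker\bar v$ is finite-dimensional.*

*Proof.* In (i), let $\pi$ be the band projection. Then $\pi K\subset F$ and $\pi^*K^\circ\subset D$, so $(\pi W,\pi^*W^*)$ is a degenerate pair. In (ii), the operators in $W$ and in $W^*$ supported on $\ker\bar w\cap\ker\bar v$ form a degenerate pair for the same reason. It remains to recall that infinite-dimensional spaces $L^r$ and $\mathcal S_r$ contain $\ell_r$. □

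We turn to the Lipschitz-like property, which allows multivalued solution maps. An operator $A\colon Y\to Y^*$ is *monotone* if $\langle Ay,y\rangle\ge0$ for all $y$. It is *symmetric* if $\langle Ay,y'\rangle=\langle Ay',y\rangle$ for all $y,y'$, as are Hessians of possibly nonconvex objectives.

**Theorem 4.4 (rigidity under the Lipschitz-like property).** *Let system (2) satisfy (H), let $S$ be Lipschitz-like around $(\bar x,\bar y)$, and put $A:=\nabla_yf$.*

(i) *Assume that $A$ is monotone, or that $Y$ is reflexive and $A$ is the sum of a monotone and a compact linear operator. Then both spaces of every degenerate pair at $\bar z$ are Hilbertian.*

(ii) *Assume that $A$ is symmetric, that $\bar z=0$, and that $\varphi=\delta(\cdot;K)$ for a closed, convex, normal and generating cone $K$. Then $Y$ is Hilbertian.*

*Proof.* Put $T(y,v):=Ay+v$. We first find $\kappa>0$ such that, for all $z\in G$ near $\bar z$ and all small $h\in Y^*$,

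$$\text{there is }z'\in G\text{ with }\ T(z'-z)=h,\quad\|z'-z\|\le\kappa\|h\|.\tag{16}$$

By (4), $z=\Phi(x,y)$ with $(x,y)$ near $(\bar x,\bar y)$. Choose $\xi$ with $\nabla_xf\,\xi=-h$ and $\|\xi\|\le\mu\|h\|$. Then choose $y'\in S(x+\xi)$ with $\|y'-y\|\le\ell\|\xi\|$, where $\ell$ is a modulus of $S$. By strict differentiability, $z':=\Phi(x+\xi,y')\in G$ satisfies

$$\|T(z'-z)-h\|\le\tfrac12\|h\|,\qquad\|z'-z\|\le\kappa_0\|h\|\tag{17}$$

with a fixed $\kappa_0$. Iterating this step on the residual and using the closedness of $G$, we get (16) with $\kappa=2\kappa_0$.

*Proof of (i).* We adapt the familiar argument by which metric regularity of a monotone mapping implies strong regularity; cf. [7, Theorem 3G.5]. Write $A=M+R$ with $M$ monotone and $R$ compact, taking $R=0$ in the first case.

Let $z=(y,v)$ and $\tilde z=(\tilde y,\tilde v)$ be points of $G$ near $\bar z$, and put $u:=y-\tilde y$ and $b:=Mu+v-\tilde v$. Fix $\tau>0$ with $(\kappa+\|R\|\kappa^2)\tau\le\frac12$. Choose $h$ with $\|h\|=\tau\|u\|$ and $\langle h,u\rangle=-\tau\|u\|^2$. Take $z'=(y+e,v')$ from (16), so that $\|e\|\le\kappa\tau\|u\|\le\|u\|$. Monotonicity of $M+\partial\varphi$, applied to $z'$ and $\tilde z$, gives

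$$0\le\langle b+h-Re,u+e\rangle\le2\|b\|\|u\|-\frac\tau2\|u\|^2+\|R^*u\|\|u\|.$$

Since $R^*$ is compact, there is a bounded linear operator $\Pi$ from $Y$ into a Euclidean space $\mathbb R^m$ with $\|R^*u\|\le\frac\tau4\|u\|+\|\Pi u\|$ for all $u\in Y$. We take $\Pi=0$ if $R=0$. Thus

$$\frac\tau4\|u\|\le2\|b\|+\|\Pi u\|.$$

Put $M_1:=M+\Pi^*\Pi$, $T_1(y,v):=M_1y+v$, and $b_1:=T_1(z-\tilde z)=b+\Pi^*\Pi u$. Monotonicity gives $\|\Pi u\|^2\le\langle b_1,u\rangle$, and hence

$$\frac\tau4\|u\|\le2\|b_1\|+(1+2\|\Pi\|)\sqrt{\|b_1\|\|u\|}.$$

Since $v-\tilde v=b_1-M_1u$, there is $C_1$ such that

$$\|z-\tilde z\|\le C_1\|T_1(z-\tilde z)\|\quad\text{for all }z,\tilde z\in G\text{ near }\bar z.\tag{18}$$

We claim that (16) also holds for $T_1$, with some constant. This is clear if $R=0$. In the reflexive case we may assume from the start that $Y$ and $Y^*$ are strictly convex, and we let $J$ be the duality mapping. By Rockafellar's theorems [18], $M_1+\partial\varphi$ is maximal monotone, and its sum with $\theta J(\cdot-y)$ is surjective for all $\theta>0$ and $y\in Y$.

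Fix $\theta:=1/(4C_1)$. Given $z=(y,v)\in G$ near $\bar z$ and a small $h$, we find $z'=(y',v')\in G$ with

$$T_1(z'-z)+\theta J(y'-y)=h.$$

Monotonicity gives $\theta\|y'-y\|\le\|h\|$. Hence $\|T_1(z'-z)\|\le2\|h\|$, and $z'$ is near $\bar z$. By (18), $\|z'-z\|\le2C_1\|h\|$, so $\theta\|y'-y\|\le\|h\|/2$. This is (17) for $T_1$, and iteration proves the claim.

By the claim and (18), the system $p\in M_1y+\partial\varphi(y)$ is strongly regular at $(T_1\bar z,\bar y)$. It has the same $\varphi$ and $\bar z$, so Theorem 4.1 applies.

*Proof of (ii).* Now $G$ is a cone, so (16) holds for all $z\in G$ and all $h$. We begin with an estimate of coderivative type:

$$(y_0,v_0),\ (y_0+u,v_0),\ (y_0,v_0+u^*)\in G\ \Longrightarrow\ \|u\|\le\kappa\|Au-u^*\|.\tag{19}$$

Indeed, for $\|h\|\le1$ and $t>0$, (16) gives $(ty_0+a,tv_0+b)\in G$ with $Aa+b=h$ and $\|(a,b)\|\le\kappa$. Compare this point with $t(y_0+u,v_0)$ and with $t(y_0,v_0+u^*)$. Monotonicity yields $\langle b,u\rangle\le\kappa^2/t$ and $\langle u^*,a\rangle\le\kappa^2/t$. By symmetry of $A$,

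$$\langle h,u\rangle=\langle Au-u^*,a\rangle+\langle u^*,a\rangle+\langle b,u\rangle\le\kappa\|Au-u^*\|+2\kappa^2/t.$$

Letting $t\to\infty$ proves (19).

We use (19) twice. Take first $v_0=u^*=0$ and recall that $K$ is generating. Then, for $(y,v)\in G$, take $y_0=0$, $v_0=v$, $u=y$, and any $u^*\in K^\circ-v$. This gives

$$\|u\|\le\kappa\|Au\|\quad(u\in Y),\qquad\|y\|\le\kappa\operatorname{dist}(Ay+v;K^\circ)\quad((y,v)\in G).\tag{20}$$

Next we show that $q(y):=\frac12\langle Ay,y\rangle$ satisfies

$$q(y)\ge\frac{\|y\|^2}{4\kappa}\quad\text{for all }y\in K.\tag{21}$$

The function $\vartheta(y):=\operatorname{dist}(y;-K)^4$ is convex and continuous. Its subgradients belong to $-K^\circ$, because $\vartheta(y-k)\le\vartheta(y)$ for $k\in K$. By normality, $\vartheta(y)\ge(\|y\|/\gamma)^4$ on $K$. Hence $\Psi:=q+\vartheta-\|\cdot\|^2/(4\kappa)$ is bounded below on $K$.

For $\delta>0$, Ekeland's principle gives $y\in K$ with $\Psi(y)\le\inf_K\Psi+\delta$ that minimizes $\Psi+\delta\|\cdot-y\|$ on $K$. Since $\|y'\|^2\ge\|y\|^2-2\|y\|\|y'-y\|$, the point $y$ also minimizes

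$$q+\vartheta+\Big(\delta+\frac{\|y\|}{2\kappa}\Big)\|\cdot-y\|$$

on $K$. The first-order optimality condition provides $v\in N(y;K)$ with $\operatorname{dist}(Ay+v;K^\circ)\le\delta+\|y\|/(2\kappa)$. By (20), $\|y\|\le2\kappa\delta$. Letting $\delta\downarrow0$ shows that $\inf_K\Psi=0$. Dividing $\Psi(ty)\ge0$ by $t^2$ and letting $t\downarrow0$ proves (21).

By (16), the function

$$\psi(p):=\inf\{q(y)\mid(y,v)\in G,\ Ay+v=p\}$$

is finite on $Y^*$. It is nonnegative, and $\psi(0)=0$. For $z=(y,v)$ and $z'=(y',v')$ related by (16), we have $-\langle v'-v,y\rangle=-\langle v',y\rangle\le c(z'-z)$. Therefore

$$q(y')-q(y)-\langle h,y\rangle=q(y'-y)-\langle v'-v,y\rangle\le\beta\|h\|^2,\qquad\beta:=\big(1+\tfrac12\|A\|\big)\kappa^2.$$

Adding these inequalities for $\pm h$ gives $\psi(p+h)+\psi(p-h)\le2\psi(p)+2\beta\|h\|^2$. By induction,

$$\mathbb E\,\psi\Big(\sum_i\varepsilon_ip_i\Big)\le\beta\sum_i\|p_i\|^2.\tag{22}$$

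If $(y,v),(y',v')\in G$ are mapped by $T$ to $p$ and $-p$, then $v+v'=-A(y+y')$. With $\gamma$ a normality constant of $K^\circ$, we get $\|p\|\le(1+\gamma)\|A\|(\|y\|+\|y'\|)$. By (21),

$$\|p\|^2\le8\kappa(1+\gamma)^2\|A\|^2\big(\psi(p)+\psi(-p)\big).$$

Together with (22), this shows that $Y^*$ has type 2. By (20), $Y$ embeds into $Y^*$ and has type 2 as well. Theorem 2.1 completes the proof. □

For example, let $E$ be reflexive and not Hilbertian, let $Y=\mathbb R\times E\times E^*$, and put $A(t,e,e^*):=(t,e^*,-e)$. Then $A$ is a monotone isomorphism onto $Y^*$. Yet $S_A$ fails to be Lipschitz-like around $(0,0)$ for *every* closed, convex, normal and generating cone in $Y$.

If stability is required for all parameter values, one convex body is enough, and the base need not be differentiable.

**Theorem 4.5 (convex bodies and nonsmooth bases).** *Let $\Omega\subset Y$ be closed, bounded and convex, with nonempty interior. Then $Y$ is Hilbertian if and only if there is a Lipschitz continuous $f\colon\Omega\to Y^*$ such that*

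$$p\in f(y)+N(y;\Omega)$$

*has a unique solution $s(p)$ for every $p\in Y^*$, with $s$ Lipschitz continuous on bounded sets.*

*Proof.* In a Hilbertian space, take a Riesz isomorphism for $f$. For the converse, assume after a translation that $r\mathbb B\subset\Omega$ with $r>0$. For $y=s(p)$ we have $\langle p-f(y),y\rangle\ge r\|p-f(y)\|$. Since $\Omega$ and $f$ are bounded, $\langle p,s(p)\rangle\ge r\|p\|/2$ on a sphere $\|p\|=\rho$ of sufficiently large radius.

The mapping $H(p):=\|p\|\,s(\rho p/\|p\|)$, with $H(0):=0$, is globally Lipschitz continuous and satisfies $\langle p,H(p)\rangle\ge r\|p\|^2/2$. For $z(p):=(H(p),p)$ we thus have $c(z(p)-z(-p))\ge2r\|p\|^2$. By Lemma 3.2, $Y^*$ has type 2.

Since $s(f(y))=y$ on $\Omega$, the mapping $f$ is a bi-Lipschitz embedding of $r\mathbb B$ into $Y^*$. Ivanisvili, van Handel and Volberg [11] proved that for every space of type 2 there is $C$ such that all mappings $h$ from $\{-1,1\}^n$ into this space satisfy

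$$\mathbb E\|h(\varepsilon)-h(-\varepsilon)\|^2\le C\sum_i\mathbb E\|h(\varepsilon)-h(\varepsilon^i)\|^2,$$

where $\varepsilon^i$ is $\varepsilon$ with its $i$th sign reversed. Applying this to $h(\varepsilon):=f(t\sum_i\varepsilon_iy_i)$ with a small $t>0$ shows that $Y$ has type 2. Now use Theorem 2.1. □

We next show that the spans in the definition of a degenerate pair cannot be replaced by their closures.

**Theorem 4.6 (sharpness of the assumptions on the cone).** *For each of the following two properties there are a reflexive non-Hilbertian space $W$, a monotone isomorphism $A\colon W\to W^*$, and a closed convex cone $K\subset W$ with that property such that $S_A$ is single-valued and Lipschitz continuous on $W^*$:*

(i) *$K$ is normal and $K-K$ is dense.*

(ii) *$K$ has nonempty interior and $K\cap(-K)=\{0\}$.*

*Proof.* Fix $2<r<\infty$ with conjugate exponent $r'$. Let $W:=\ell_r\times\ell_{r'}$ with the sum norm, and put

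$$A(a,b):=(b,\,b-a)\in\ell_{r'}\times\ell_r=W^*.$$

Since $\ell_{r'}\subset\ell_r$, this is an isomorphism, and $\langle A(a,b),(a,b)\rangle=\sum_ib_i^2\ge0$.

For $i\ge0$, let $e_{2i}$ and $e_{2i+1}$ be the $i$th unit vectors of the second and the first factor, respectively. Put $L_k:=\operatorname{span}\{e_0,\dots,e_{k-1}\}$. Given $p=(p',p'')\in W^*$, exactly one $w=(a,b)\in L_k$ makes $Aw-p$ vanish on $L_k$. Namely, $b_i=p_i'$ and $a_i=p_i'-p_i''$ whenever $2i+1<k$, and in addition $b_m=p_m''$ if $k=2m+1$. Hence $\|w\|\le4\|p\|$. By the Hahn–Banach theorem,

$$\sup_{u\in L_k\cap\mathbb B}\langle Aw,u\rangle\ge\tfrac14\|w\|\quad\text{for all }w\in L_k.\tag{23}$$

We construct a curve any $k$ points of which span a subspace close to $L_k$. For a small $\delta>0$, put

$$\omega(\tau):=\sum_{i\ge0}\delta^{i^2}\tau^ie_i,\qquad\tau\in[0,1].$$

For distinct $\tau_0,\dots,\tau_{k-1}$, the normalized divided differences

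$$\omega_j:=\delta^{-j^2}\omega[\tau_0,\dots,\tau_j]=e_j+\sum_{i>j}\delta^{i^2-j^2}h_{ij}e_i,\qquad0\le h_{ij}\le\binom ij\le2^i,$$

span $L:=\operatorname{span}\{\omega(\tau_0),\dots,\omega(\tau_{k-1})\}$. They satisfy

$$\sum_{j<k}\|\omega_j-e_j\|\le\eta(\delta):=\sum_{i\ge1}i\,2^i\delta^{2i-1},$$

and $\eta(\delta)\to0$ as $\delta\downarrow0$. Let $e_j^*$ be the coordinate functionals. The operator $w\mapsto w+\sum_{j<k}e_j^*(w)(\omega_j-e_j)$ is within $\eta(\delta)$ of the identity and maps $L_k$ onto $L$. By (23) we can fix $\delta$ such that, for all $k$ and all choices of points, $\dim L=k$ and

$$\sup_{u\in L\cap\mathbb B}\langle Aw,u\rangle\ge\tfrac15\|w\|\quad\text{for all }w\in L.\tag{24}$$

Let $K$ be the closed convex cone generated by $\omega([0,1])$. We have $e_0^*(\omega(\tau))=1$, so $\|w\|\le Ce_0^*(w)$ on $K$ for some $C$. Hence $K$ is normal and $-e_0^*\in\operatorname{int}K^\circ$. A functional vanishing on the curve vanishes on all its Taylor coefficients, so $K-K$ is dense.

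Take a dense sequence $(\tau_i)$ of distinct points of $[0,1]$, and let $K_n$ be the cone generated by $\omega(\tau_0),\dots,\omega(\tau_n)$. Problem (14) over $K_n$ is a finite linear complementarity problem with the matrix $(\langle A\omega(\tau_j),\omega(\tau_i)\rangle)_{i,j}$. Its principal minors are nonnegative by monotonicity and nonzero by (24). It therefore has a unique solution $s_n(p)$, which depends continuously on $p$ [5].

By complementarity, $As_n(p)-p$ vanishes on the span of the generators that occur in $s_n(p)$ with positive coefficients. By (24), $s_n$ is thus a continuous selection of finitely many linear operators of norm at most 5. So $s_n$ is Lipschitz continuous with modulus 5.

Let $s(p)\in K$ be the weak limit of $s_n(p)$ along a fixed free ultrafilter. Then $s$ also has modulus 5. Monotonicity gives $\langle Aw-p,w-s_n(p)\rangle\ge0$ for $w\in K_n$, and hence $\langle Aw-p,w-s(p)\rangle\ge0$ for all $w\in K$. Letting $w$ tend to $s(p)$ along segments in $K$, we get $s(p)\in S_A(p)$.

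If $w\in S_A(p)$, monotonicity gives $\langle h,s(p+th)-w\rangle\ge0$ for all $h\in W^*$ and $t>0$. Letting $t\downarrow0$ shows that $w=s(p)$. This proves (i).

For (ii), use the space $W^*$, the operator $A^{-1}$, and the cone $K^\circ$, which has nonempty interior and contains no line. Since $N(\cdot;K^\circ)=N(\cdot;K)^{-1}$, the inclusion $x\in A^{-1}v+N(v;K^\circ)$ has the unique solution $v=Ax-As(Ax)$. □

**Remark 4.7 (Lipschitz-like versus single-valued solution maps).** The assumption on $A$ in Theorem 4.4(i) cannot simply be dropped. For $2<r<\infty$, let $Y_0:=\ell_r\times\ell_{r'}$ and $Y:=\ell_r\times Y_0$, and choose an isomorphism $B\colon Y_0\to Y^*$. Put $K:=\ell_r^+\times Y_0$ and $A(e,y_0):=By_0$. Then $S_A(p+h)=S_A(p)+(0,B^{-1}h)$, so $S_A$ is Lipschitz-like. However, the first factors of $Y$ and $Y^*$ form a non-Hilbertian degenerate pair at the origin.

The cone in this remark is not normal, and one case remains open. We do not know whether Theorem 4.4(ii) holds for an arbitrary operator $A$, that is, whether the Lipschitz-like property alone at the apex of a normal and generating cone forces Hilbertian structure. In finite dimensions its quantitative form does hold for polyhedral and $C^2$-cone reducible cones: by [6, 13], estimate (15) then applies whenever $S_A$ is Lipschitz-like around $(0,0)$.

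## References

[1] F. Albiac, N. J. Kalton: Topics in Banach Space Theory, Graduate Texts in Mathematics 233, Springer, New York (2006).

[2] C. D. Aliprantis, R. Tourky: Cones and Duality, Graduate Studies in Mathematics 84, AMS, Providence (2007).

[3] J.-P. Aubin: Lipschitz behavior of solutions to convex minimization problems, Math. Oper. Res. 9 (1984) 87–111.

[4] R. S. Burachik, B. F. Svaiter: ε-enlargements of maximal monotone operators in Banach spaces, Set-Valued Anal. 7 (1999) 117–132.

[5] R. W. Cottle, J.-S. Pang, R. E. Stone: The Linear Complementarity Problem, Academic Press, Boston (1992).

[6] A. L. Dontchev, R. T. Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets, SIAM J. Optim. 6 (1996) 1087–1105.

[7] A. L. Dontchev, R. T. Rockafellar: Implicit Functions and Solution Mappings, Second Edition, Springer, New York (2014).

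[8] M. Fabian, J. H. M. Whitfield, V. Zizler: Norms with locally Lipschitzian derivatives, Israel J. Math. 44 (1983) 262–276.

[9] F. Harder: Legendre forms in reflexive Banach spaces, Z. Anal. Anwend. 37 (2018) 377–388.

[10] R. Henrion, B. S. Mordukhovich, N. M. Nam: Second-order analysis of polyhedral systems in finite and infinite dimensions with applications to robust stability of variational inequalities, SIAM J. Optim. 20 (2010) 2199–2227.

[11] P. Ivanisvili, R. van Handel, A. Volberg: Rademacher type and Enflo type coincide, Ann. of Math. 192 (2020) 665–678.

[12] S. Kwapień: Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients, Studia Math. 44 (1972) 583–595.

[13] J. Ma, D. Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets, preprint, arXiv:2509.14194.

[14] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

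[15] B. S. Mordukhovich: Coderivative calculus and robust Lipschitzian stability of variational systems, J. Convex Analysis 13 (2006) 799–822.

[16] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, Second Edition, Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

[17] S. M. Robinson: Strongly regular generalized equations, Math. Oper. Res. 5 (1980) 43–62.

[18] R. T. Rockafellar: On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970) 75–88.

[19] R. T. Rockafellar: Maximal monotone relations and the second derivatives of nonsmooth functions, Ann. Inst. H. Poincaré, Anal. Non Linéaire 2 (1985) 167–184.
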